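# Discounted Disagreements and Their Application to Learning Decision Lists and Trees from Noisy Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakakibara proved that *k*-DL (decision lists with terms of size at most *k*) and *r*-DT (decision trees of rank at most *r*) are polynomially learnable in the presence of classification noise. We give one short proof of both theorems. First, we score a candidate leaf by its rate of disagreement with the sample after forgiving it a fixed number of disagreements. One application of Hoeffding's inequality shows that correct leaves score at most the noise rate, and that leaves with such a score contribute little error. Next, we show that a greedy procedure finds a hypothesis made of such leaves, without knowing, estimating or guessing the noise rate. The hypothesis belongs to the target class. Finally, a separate calculation improves the original sample sizes.

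**Keywords.** PAC learning, classification noise, proper learning, decision lists, decision trees

## 1. Introduction

In the learning model of Valiant (1984), an unknown Boolean function is to be approximated from examples drawn according to an arbitrary distribution. Rivest (1987) gave an efficient algorithm in this model for *k*-DL, and Ehrenfeucht and Haussler (1989) gave one for *r*-DT. Both algorithms rely on correct labels. In the *classification noise* model of Angluin and Laird (1988), each label is instead reversed with an unknown probability $\eta<1/2$. The two main theorems of Sakakibara (1993, theorems 11 and 18) state that both classes remain polynomially learnable in this model.

A proof has two obstacles to overcome. A correct rule that covers few examples may look bad by chance, and the rate $\eta$ against which a rule should be judged is unknown. Sakakibara meets the first with a separate case for rules of small coverage. He meets the second by running the learner for a grid of guesses of $\eta$ and selecting among the results.

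In this article, we subtract a fixed amount from every count of disagreements before dividing by the number of examples covered. With high probability every correct leaf then scores at most $\eta$, however few examples it covers. A learner that always takes the lowest score therefore stays at or below $\eta$ automatically. This remains true under recursion, so one procedure serves for both lists and trees.

The proof consists of one probabilistic lemma (section 2.3), the analysis of the greedy procedure (section 3.2), and an unfolding of the definition of rank (section 4.1). The only outside result it uses is Hoeffding's inequality.

## 2. Learning in the presence of classification noise

### 2.1. The learning model

Let $X_n=\{0,1\}^n$, let $D$ be a distribution on $X_n$, and let $f:X_n\to\{0,1\}$ be the target function. Each call to the oracle $EX_\eta()$ independently draws an assignment $\vec a$ from $D$ and returns an example $\langle\vec a,l\rangle$. Given $\vec a$, the label $l$ is $1-f(\vec a)$ with probability $\eta$ and $f(\vec a)$ otherwise. The *error* of a function $g$ is $d(g,f)=\Pr_D[g(\vec a)\ne f(\vec a)]$.

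A class $F_n$ is *polynomially learnable in the presence of classification noise* if some algorithm does the following for all $f\in F_n$, all $D$, all $\epsilon,\delta\in(0,1)$, and all $0\le\eta\le\eta_b<1/2$. Given $n,\epsilon,\delta,\eta_b$ and the oracle, it runs in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and $1/(1-2\eta_b)$, and it outputs $g\in F_n$ such that $d(g,f)\le\epsilon$ with probability at least $1-\delta$.

This is Sakakibara's definition, including the requirement $g\in F_n$. As there, $k$ and $r$ are constants. Throughout we write
$$\beta=1-2\eta_b,\qquad\text{so that}\qquad 0<\beta\le1-2\eta .$$

### 2.2. Previous results

Sakakibara (1993) first reduces learning to finding a hypothesis with few disagreements, which is the task of a *noise-tolerant Occam algorithm*. The reduction uses the search over noise rates and a bound on the number of hypotheses. He then constructs and analyzes one such algorithm for lists and another for trees. He reports that Elomaa and Kivinen (1991) obtained the result for trees independently, from the same reduction. For lists, see also Yin and Hong (1993).

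The usual route today is through the statistical queries of Kearns (1998). One designs and analyzes a query algorithm for the class and then applies a general simulation theorem. The proof of that theorem corrects the queries for noise, tries a grid of noise rates, and tests the resulting hypotheses.

The most direct earlier argument we know, and the closest to ours, is the algorithm of Kearns and Schapire (1994) for probabilistic decision lists. It disposes of any test that covers few of the remaining examples, and otherwise takes the test whose labels are most one-sided. The idea that taking the best-looking rule avoids the need to know $\eta$ is theirs. Their argument keeps the two cases and requires accurate conditional probabilities in the second. It also produces a list. Although $r$-DT is contained in $r$-DL (Blum, 1992), obtaining a tree takes a further stage. One could, for instance, relabel a fresh sample with a very accurate list and then invoke the learning theorem of Ehrenfeucht and Haussler.

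The proof below has no distinction between small and large coverage, no estimation of conditional probabilities, no search over noise rates, no count of hypotheses, and no appeal to a noise-free learner. What we add is the discounted score and its recursive use. The other ingredients are borrowed:

- The expectation in lemma 1 is the identity of Angluin and Laird (1988), restricted to a region. A similar restricted quantity is used by Diakonikolas, Gouleakis, and Tzamos (2019). A union bound over regions appears in Sakakibara's lemmas 8 and 15.
- The use of the first unused test of the target in lemma 3 is Rivest's (1987) argument.
- The description of trees in lemma 6 is implicit in the recursion of Ehrenfeucht and Haussler (1989).
- Ranking options by an optimistic confidence bound is familiar from bandit problems (e.g., Auer, Cesa-Bianchi, & Fischer, 2002).

### 2.3. Discounted disagreements

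Fix a set $C$ of $M$ Boolean functions on $X_n$, called *tests*, which includes the constant **true**. We identify a test with the set of assignments that satisfy it. A *region* is an intersection of tests and complements of tests. There are at most $3^M$ regions: in a nonempty region each test is required, forbidden or ignored, and the empty region is obtained by forbidding **true**.

Let $S$ be a sample of $m$ examples from $EX_\eta()$. For a region $R$ and a value $v\in\{0,1\}$, let

- $N(R)$ be the number of examples $\langle \vec a,l\rangle$ in $S$ with $\vec a\in R$;
- $F(v,R)$ be the number of these with $l\neq v$;
- $\mathrm{err}(v,R)=\Pr_D[\vec a\in R\text{ and }f(\vec a)\ne v]$.

Given a *discount* $c>0$, the *score* of $v$ on $R$ is
$$\sigma(v,R)=\frac{F(v,R)-c}{N(R)},$$
with $\sigma(v,R)=-\infty$ when $N(R)=0$. For every real $\theta$, whether or not $N(R)=0$,
$$\sigma(v,R)\le\theta\iff F(v,R)-\theta N(R)\le c. \tag{1}$$

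We use the following inequality (Hoeffding, 1963, theorem 2). If $W$ is a sum of $m$ independent random variables, each confined to an interval of length 1, then $\Pr[\,|W-\mathbf EW|>c\,]\le2e^{-2c^2/m}$.

**Lemma 1** *Let $\alpha>0$, and suppose that*
$$m\ge\frac{2}{\alpha^2\beta^2}\ln\frac{4\cdot3^M}{\delta},\qquad c=\frac{\alpha\beta m}{2}.$$
*With probability at least $1-\delta$, the following hold for all regions $R$ and values $v$:*

*(a) if $f=v$ throughout $R$, then $\sigma(v,R)\le\eta$;*

*(b) if $\sigma(v,R)\le\eta$, then $\mathrm{err}(v,R)\le\alpha$.*

**Proof.** Fix $R$ and $v$. The quantity $W=F(v,R)-\eta N(R)$ is the sum, over the $m$ examples, of
$$Z=\mathbf 1[\vec a\in R]\,\bigl(\mathbf 1[l\ne v]-\eta\bigr)\in[-\eta,1-\eta].$$
Given $\vec a$, the mean of $Z$ is $1-2\eta$ if $\vec a\in R$ and $f(\vec a)\ne v$, and is 0 otherwise. By Hoeffding's inequality and a union bound,
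$$\bigl|W-(1-2\eta)\,m\,\mathrm{err}(v,R)\bigr|\le c$$
for all $R$ and $v$, except with probability at most $4\cdot3^Me^{-2c^2/m}\le\delta$. On this event, $\mathrm{err}(v,R)=0$ implies $W\le c$, and $W\le c$ implies $\mathrm{err}(v,R)\le2c/(\beta m)=\alpha$. By (1), $W\le c$ is equivalent to $\sigma(v,R)\le\eta$. □

The lemma covers all regions at once, so it applies to regions chosen after seeing the sample. The rest of the proof is deterministic.

## 3. A greedy algorithm for learning decision lists

### 3.1. Nested decision lists

A *list of depth* 0 over $C$ is a constant, 0 or 1. For $r\ge1$, a *list of depth $r$* is a sequence
$$\langle(t_1,h_1),\dots,(t_p,h_p)\rangle,$$
where each $t_i$ is in $C$, $t_p=\textbf{true}$, and each $h_i$ is a list of depth $r-1$. Its value at $\vec a$ is $h_i(\vec a)$ for the least $i$ with $\vec a\in t_i$.

By definition, $k$-DL$(n)$ is the class computed by lists of depth 1 when $C$ consists of the conjunctions of at most $k$ literals, the empty conjunction being **true**.

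### 3.2. Robust learning of nested lists

The algorithm *FIT* is shown in figure 1. It tries each unused test, fits a list of smaller depth to the part of the region that the test covers, and keeps the candidate of least score. The score of a list is that of its worst leaf. Ties are broken arbitrarily.

---

ALGORITHM $FIT(R,r)$

**Input:** A region $R$ and an integer $r\ge0$. The tests $C$, the sample $S$ and the discount $c$ are fixed.

**Output:** A list of depth $r$, together with a score.

**Procedure:**

1. If $r=0$, return a value $v$ that minimizes $\sigma(v,R)$, with score $\sigma(v,R)$.
2. $U\leftarrow C$; $L\leftarrow$ the empty sequence.
3. While $\textbf{true}\in U$:
   - 3.1. For each $t\in U$, let $g_t=FIT(R\cap t,\,r-1)$.
   - 3.2. Choose $t\in U$ for which $g_t$ has the least score, and append $(t,g_t)$ to $L$.
   - 3.3. $R\leftarrow R\setminus t$; $U\leftarrow U\setminus\{t\}$.
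4. Return $L$. Its score is the largest score of the lists $g_t$ that were appended.

*Figure 1.* Greedy construction of a nested list.

---

**Lemma 2** *Let $g=FIT(R,r)$. Then $R$ is a disjoint union of at most $M^r$ regions $R_j$, with values $v_j$, such that $g=v_j$ throughout $R_j$ and the score of $g$ is $\max_j\sigma(v_j,R_j)$.*

**Proof.** This is clear for $r=0$. For $r\ge1$, the loop runs at most $M$ times and ends by choosing **true**. The sets removed in step 3.3 therefore partition the initial region, and on each of them $g$ agrees with the corresponding $g_t$. Apply induction to these $g_t$. □

**Lemma 3** *Let $\theta$ be a number such that $\sigma(v,Q)\le\theta$ whenever $f=v$ throughout a region $Q$. If $f$ agrees on a region $R$ with some list of depth $r$, then $FIT(R,r)$ has score at most $\theta$.*

**Proof.** We use induction on $r$. The case $r=0$ follows from the assumption on $\theta$.

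Let $r\ge1$, and let $f$ agree on $R$ with $\langle(t_1,h_1),\dots,(t_p,h_p)\rangle$. At the start of any pass through the loop, let $i$ be the least index with $t_i\in U$. It exists because $t_p=\textbf{true}\in U$. The tests $t_1,\dots,t_{i-1}$ have already been chosen, so the current $R$ is disjoint from them. Hence $f$ agrees with $h_i$ on $R\cap t_i$, and by induction $g_{t_i}$ has score at most $\theta$. The score of the list chosen in step 3.2 is no larger. As this holds in every pass, the returned score is at most $\theta$. □

**Theorem 4** *Let $f$ be computed by a list of depth $r$ over $C$. Choose $m$ and $c$ as in lemma 1, with $\alpha=\epsilon/M^r$. Then $g=FIT(X_n,r)$ satisfies $d(g,f)\le\epsilon$ with probability at least $1-\delta$. Computing $g$ takes $O(mM^{2r})$ test evaluations and elementary operations.*

**Proof.** Suppose that (a) and (b) of lemma 1 hold. By (a) and lemma 3, $g$ has score at most $\eta$. Thus every piece in lemma 2 has $\sigma(v_j,R_j)\le\eta$, and (b) gives
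$$d(g,f)=\sum_j\mathrm{err}(v_j,R_j)\le M^r\alpha=\epsilon .$$

For the running time, represent each region by the examples that fall in it. A call makes at most $M^2$ direct recursive calls, so there are $O(M^{2r})$ calls in all. Selecting, counting and removing examples takes $O(m)$ operations per call. □

The first main theorem follows.

**Theorem 5** *For every fixed $k$, the class $k$-DL$(n)$ is polynomially learnable in the presence of classification noise.*

**Proof.** Apply theorem 4 with $r=1$ and with the $M\le(2n+1)^k$ conjunctions of at most $k$ literals as tests. The output is in $k$-DL$(n)$, and we may take $m=O\bigl(M^2(M+\ln(1/\delta))/(\epsilon\beta)^2\bigr)$. □

## 4. The same algorithm for learning decision trees

### 4.1. Decision trees as nested lists

A *decision tree* is either a leaf labeled 0 or 1, or a root labeled by a variable together with two subtrees, one for each value of that variable. A leaf has *rank* 0. A tree whose subtrees have ranks $r_0$ and $r_1$ has rank $\max(r_0,r_1)$ if $r_0\ne r_1$, and rank $r_0+1$ otherwise. The class $r$-DT$(n)$ consists of the functions on $X_n$ computed by trees of rank at most $r$.

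**Lemma 6** *Let $C$ consist of the $2n$ literals and* **true**. *The lists of depth $r$ over $C$ compute exactly the functions in $r$-DT$(n)$. Such a list can be converted to a tree of rank at most $r$ in linear time.*

**Proof.** We use induction on $r$. For $r=0$ both classes consist of the constants. For $r\ge1$, the definition of rank says that a tree other than a leaf has rank at most $r$ exactly when one subtree has rank at most $r-1$ and the other has rank at most $r$.

Given a tree of rank at most $r$, record a subtree of the root of rank at most $r-1$, paired with the literal that leads to it, and continue in the other subtree. On reaching a leaf $v$, record $(\textbf{true},v)$. Replacing each recorded tree by an equivalent list of depth $r-1$ gives an equivalent list of depth $r$.

Conversely, cut a list after its first pair $(t_p,h_p)$ with $t_p=\textbf{true}$, and convert each $h_i$ to a tree $T_i$ of rank at most $r-1$. Start with $T_p$. For $i=p-1,\dots,1$, add a root that leads to $T_i$ if the literal $t_i$ holds, and to the tree built so far if it does not. Each step takes constant time and keeps the rank at most $r$. □

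### 4.2. Robust learning of trees of rank *r*

The second main theorem follows.

**Theorem 7** *For every fixed $r$, the class $r$-DT$(n)$ is polynomially learnable in the presence of classification noise.*

**Proof.** By lemma 6, theorem 4 applies with $M=2n+1$, and its output converts to a tree of rank at most $r$. We may take $m=O\bigl(M^{2r}(M+\ln(1/\delta))/(\epsilon\beta)^2\bigr)$. □

### 4.3. Comparison of sample sizes

Both main theorems are now proved. This subsection shows in addition that the simpler algorithm does not need more examples.

For fixed $k$ and $r$, the sample sizes in Sakakibara's lemmas 8 and 15 are, in our notation, of order
$$\frac{M^r\,(M+\ln(1/\delta))}{\epsilon^3\beta^3},$$
where $r=1$ for $k$-DL. The bound of theorem 4 is better in $\epsilon\beta$ and worse in $M$. With a different discount, *FIT* matches the dependence on $M$ and $\delta$ and still saves a factor of $1/(\epsilon\beta)$.

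We use the estimate that underlies Hoeffding's (1963) inequality. If $Y$ is confined to an interval of length 1, then $\mathbf Ee^{xY}\le e^{x\mathbf EY+x^2/8}$ for every real $x$.

**Theorem 8** *Let $\lambda\ge\ln(4\cdot3^M/\delta)$. The conclusions of theorem 4 also hold with*
$$c=\frac{\lambda}{\epsilon\beta},\qquad m\ge\frac{8M^r\lambda}{\epsilon^2\beta^2}.$$

**Proof.** Put $u=\epsilon\beta$, so that $uc=\lambda$. Fix $R$ and $v$, let $Z$ and $W$ be as in lemma 1, and write $N=N(R)$ and $q=\mathrm{err}(v,R)$. Conditioning on $\vec a$ and applying the estimate above gives
$$\mathbf E\exp\bigl(xZ-x^2\mathbf 1[\vec a\in R]/8\bigr)\le1-q+q\,e^{x(1-2\eta)}.$$
For $x=u$ and $q=0$, the right side is 1. For $x=-u$ and any $q$, it is at most $1-q(1-e^{-u\beta})\le e^{-u\beta q/2}$, since $1-e^{-y}\ge y/2$ on $[0,1]$. Multiplying over the examples and applying Markov's inequality, we find that each of the following fails with probability at most $e^{-\lambda}$:
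$$W\le uN/8+c\quad\text{if }q=0, \tag{2}$$
$$\beta mq/2\le W+uN/8+c. \tag{3}$$
So with probability at least $1-\delta$, both hold for all $R$ and $v$.

By (1) and (2), lemma 3 applies with $\theta=\eta+u/8$. Every piece $(v_j,R_j)$ of the output $g$ therefore has $W\le uN/8+c$, and (3) gives
$$\beta m\,\mathrm{err}(v_j,R_j)/2\le uN(R_j)/4+2c.$$
Summing over the at most $M^r$ pieces and using $\sum_jN(R_j)=m$, we obtain
$$d(g,f)\le\frac{u}{2\beta}+\frac{4cM^r}{\beta m}\le\frac\epsilon2+\frac\epsilon2=\epsilon. \qquad\square$$

## 5. Conclusions

We have shown that one greedy procedure learns both $k$-DL and $r$-DT in polynomial time, under every distribution and at every noise rate below 1/2, with a hypothesis from the target class. The discount gives all correct leaves a common upper bound on their scores. Greedy choice preserves that bound without knowing it, and the bound limits the error of each leaf. Sakakibara's general reduction to noise-tolerant Occam algorithms is not needed for these two classes.

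For trees, the sample size in theorem 8 grows as $n^{r+1}$, whereas the logarithm of the number of hypotheses is $O(n^r\log n)$ (Ehrenfeucht & Haussler, 1989). The excess comes from the union bound over all regions. It would be interesting to know whether an equally short argument avoids it.
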